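\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem*{defn}{Definition}
\DeclareMathOperator{\val}{val}

\title{Eliminating $p$-Illusion: A Complete Dichotomy,\\ Fixed-Parameter Algorithms and a $2$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a social network of blue and red nodes, a node is under $p$-illusion if less than a $p$-fraction of its neighbours are blue. We wish to eliminate all illusion with at most $k$ edge additions, edge removals, or edits of both kinds. Dippel et al.\ solved these three problems for $p=\frac12$, proved them NP-hard for most rational $p$, and left $p=\frac13$ and $p=\frac23$ open. We settle both cases: for every rational $p\in(0,1)$ other than $\frac12$, all three problems are NP-complete, and have no approximation scheme unless P${}={}$NP. We also determine their complexity in the parameter $k$. The addition problem is solvable in time $2^{O(k)}n^{O(1)}$ if the reduced numerator of $p$ is at most $2$, and is W[1]-hard otherwise. The other two problems obey the same rule with $1-p$ in place of $p$. Finally, we give a polynomial time $2$-approximation for all three problems and all rational $p$. Under the Unique Games Conjecture, achieving a smaller constant for all $p$ is NP-hard for the addition and removal problems.
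\end{abstract}

\section{Introduction}\label{sec:intro}

People estimate the popularity of an opinion by looking at their friends, and their friends may be a poor sample. An opinion held by a minority of a network can even be in the majority in every neighbourhood. Lerman et al.~\cite{LYW} named this effect \emph{majority illusion}. A natural remedy is to change a few of the connections in the network.

One half is not the only threshold of interest. A voter may want to know whether a proposal has the two thirds it needs to pass, or whether a party has the one third it needs to block it. So take a simple graph $G=(V,E)$ whose $n$ nodes are split into blue nodes $B$ and red nodes $R$, and take a rational threshold $p\in[0,1]$. A node with $b$ blue and $r$ red neighbours is \emph{under illusion} if $b<p\,(b+r)$. In particular, an isolated node is never under illusion.

Figure~\ref{fig:example} shows a difficulty that arises at $p=\frac13$. A blue node escapes illusion by cutting its tie to its red neighbour. That red node must then cut both of its other ties. But if all three blue nodes act together, only three red edges are lost, rather than six. Thus the price of one repair depends on which other repairs are made. This paper determines how hard it is to coordinate the repairs.

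\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.7,every node/.style={draw,circle,minimum size=14pt}]
\foreach \i/\a in {1/90,2/210,3/330}{
  \node[fill=red!30] (r\i) at (\a:1) {};
  \node[fill=blue!30] (b\i) at (\a:2.4) {};
  \draw[thick] (r\i)--(b\i);}
\draw[thick] (r1)--(r2)--(r3)--(r1);
\end{tikzpicture}
\caption{Exactly one third of the neighbours of each red (inner) node are blue. Every blue (outer) node is under illusion.}
\label{fig:example}
\end{figure}

\subsection{The Illusion Elimination Problem}

An \emph{edit} is the addition or the removal of one edge. A \emph{solution} is a set of edits after which no node is under illusion. Dippel, Dupr\'e la Tour, Niu, Roy and Vetta~\cite{DDNRV} introduced the following problem.

\medskip
\begin{tabular}{ll}
\multicolumn{2}{l}{\textsc{$p$-Illusion} ($p$-I)}\\
\textbf{Input:} & A network $G=(B\cup R,E)$ and an integer $k\ge0$.\\
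\textbf{Question:} & Does $G$ have a solution with at most $k$ edits?
\end{tabular}
\medskip

\noindent In the variant $p$-IA every edit must be an addition, and in $p$-IR every edit must be a removal. We use the same names for the problems of finding a smallest solution. The threshold $p$ is fixed unless we say otherwise.

For $p=0$ there is nothing to do, and for $p=1$ we must remove precisely the edges with a red end. For $0<p<1$ we write
\[
p=\frac{\rho}{\rho+\beta},\qquad 1-p=\frac{\beta}{\rho+\beta},\qquad \text{with $\rho,\beta$ coprime positive integers.}
\]
The problems place no condition on the number of blue nodes. However, the word ``illusion'' is most apt when blue really exceeds the threshold. We call a network \emph{blue-rich} if $\beta(|B|-1)\ge\rho|R|$. Then more than a $p$-fraction of the nodes are blue, and adding all missing edges is a solution. For $p=\frac12$, blue-rich means that blue has a strict majority.

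Dippel et al.~\cite{DDNRV} gave polynomial time algorithms for all three problems when $p=\frac12$, and proved NP-hardness for $p\notin\{0,\frac13,\frac12,\frac23,1\}$. They noted that their linear programs are half-integral at $\frac13$ and $\frac23$, and raised the possibility that these two cases are polynomial time solvable too.

\subsection{Our Contributions}

We make three contributions. First, we complete the classification. For every rational $p\notin\{0,\frac12,1\}$, the problems $p$-IA, $p$-IR and $p$-I are NP-complete, even on blue-rich networks. Indeed, they are NP-hard to approximate within some constant greater than $1$, which depends on $p$ (Theorem~\ref{thm:apx}). This resolves the six open cases, and strengthens the known hardness results to exclude approximation schemes.

Second, we classify the problems in the parameter $k$, for every rational $0<p<1$ (Theorems~\ref{thm:fpt} and~\ref{thm:w1}).
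\begin{center}
\begin{tabular}{l|cc}
 & time $2^{O(k)}n^{O(1)}$ & W[1]-hard\\ \hline
$p$-IA & $\rho\le2$ & $\rho\ge3$\\
$p$-IR and $p$-I & $\beta\le2$ & $\beta\ge3$\\
$p$-I on blue-rich networks & $\min(\rho,\beta)\le2$ & $\min(\rho,\beta)\ge3$
\end{tabular}
\end{center}
So $\frac13$ and $\frac23$ are exceptional after all. Unless FPT${}={}$W[1], they are the only thresholds outside $\{0,\frac12,1\}$ at which all three problems are fixed-parameter tractable. For $p\ne\frac12$, the factor $2^{O(k)}$ cannot be improved to $2^{o(k)}$ under the Exponential Time Hypothesis (ETH).

Third, we give a polynomial time $2$-approximation for all three problems and every rational $p$ (Theorem~\ref{thm:approx}). It uses one minimum cost flow computation. It applies even if each node has its own threshold and only certain pairs may be edited. Under the Unique Games Conjecture, the hardness of approximation tends to $2$ for $p$-IR as $p\to0$, and for $p$-IA as $p\to1$ (Theorem~\ref{thm:ug}). We do not claim that $2$ is optimal for $p$-I, or for any single value of $p$.

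The paper is organized as follows. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:pre} describes the useful edits. The fixed-parameter algorithm is in Section~\ref{sec:fpt} and the approximation algorithm is in Section~\ref{sec:approx}. All the lower bounds are proved in Section~\ref{sec:hardness}.

\subsection{Related Work}\label{sec:related}

The closest work is that of Dippel et al.~\cite{DDNRV}. Their algorithms for $p=\frac12$ rest on the $b$-matching polytope. Their reductions start from exact satisfiability with clauses of size $\max(\rho,\beta)$, and so need this number to be at least $3$. The clients and hubs of our Section~\ref{sec:hardness} are modelled on their clause and variable nodes. The difference is that our hardness comes from hubs sharing edits, as in Figure~\ref{fig:example}, which happens even when $\max(\rho,\beta)=2$.

Grandi et al.~\cite{Grandi} began the study of edge edits for majority illusion. They showed that it is NP-complete to decide whether $k$ edits can free a prescribed fraction of the nodes. They also studied the detection of networks that admit an illusion, a question pursued further by Schierreich and Schlotter~\cite{SS}.

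Other interventions have been considered. Fioravantes et al.~\cite{FLLSSW} recolour nodes, and Jana and Roy~\cite{JR} do so in directed networks with a general threshold. Fioravantes and Mc~Inerney~\cite{FM} delete nodes. Already at $p=\frac12$, recolouring and node deletion are W[2]-hard in the size of the solution, and node deletion is NP-hard to approximate within a logarithmic factor~\cite{FLLSSW,FM}. Our algorithms show that edge edits are more tractable.

Our fixed-parameter algorithm ends with the colour coding method of Alon, Yuster and Zwick~\cite{AYZ}. Our W[1]-hardness proof passes through the search for a small regular subgraph, a known source of parameterized hardness; see Mathieson and Szeider~\cite{MS}. Our lower bound of $2$ uses the fact that a set of nodes in a regular graph touches half as many edges when the edges stay inside the set. Gandhi and Kortsarz~\cite{GK} exploited this for set expansion problems.

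\section{Preliminaries}\label{sec:pre}

From now on $0<p<1$. Let $b(v)$ and $r(v)$ count the blue and the red neighbours of $v$. The \emph{surplus} of $v$ is
\[
s(v)=\beta\,b(v)-\rho\,r(v).
\]
So $v$ is under illusion exactly when $s(v)<0$. The \emph{effect} of an edit at one of its ends is the change that it makes to the surplus there. Effects of distinct edits add up.

The following observation is made in~\cite{DDNRV} for $p=\frac12$.

\begin{observation}\label{obs:useless}
An optimal solution adds no edge between two red nodes and removes no edge between two blue nodes.
\end{observation}
\begin{proof}
Such an edit has a negative effect at both ends, so it can be omitted.
\end{proof}

To describe the other edits, put
\[
(g_v,h_v)=\begin{cases}(\beta,\rho)&\text{if }v\in B,\\ (\rho,\beta)&\text{if }v\in R.\end{cases}
\]
A \emph{link} is the addition of a blue--blue edge or the removal of a red--red edge. It has effect $+g_v$ at each end $v$. An \emph{arc} is an edit of a red--blue pair. We direct an addition from blue to red, and a removal from red to blue. Then an arc from $u$ to $v$ has effect $-h_u$ at $u$ and effect $+h_v$ at $v$.

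When both additions and removals are allowed, one kind of arc can often be avoided.

\begin{lem}\label{lem:exchange}
(a) If $\rho\ge\beta$, then some optimal solution to $p$-I adds no red--blue edge.

(b) If $\beta\ge\rho$ and the network is blue-rich, then some optimal solution to $p$-I removes no red--blue edge.
\end{lem}
\begin{proof}
(a) Take an optimal solution that adds $uv$, with $u$ blue and $v$ red, and undo this edit. Only $v$ loses surplus, and it loses $\beta$. By optimality $v$ is now under illusion, so it has a red neighbour $w$. By Observation~\ref{obs:useless}, $vw\in E$. Remove $vw$. This gives $\rho\ge\beta$ to $v$ and harms no node. We obtain an optimal solution with fewer red--blue additions, and we repeat.

(b) Similarly, undo the removal of $uv$. Only the blue end $u$ loses surplus, and it loses $\rho$. It is now under illusion. As the network is blue-rich, some other blue node $w$ is not adjacent to $u$. By Observation~\ref{obs:useless}, $uw\notin E$. Add $uw$, which gives $\beta\ge\rho$ to $u$, and repeat.
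\end{proof}

\section{A Fixed-Parameter Algorithm}\label{sec:fpt}

In this section we are given a set of links and arcs, called \emph{candidates}, such that
\begin{equation}\label{eq:two}
h_v\le2\quad\text{whenever a candidate arc leaves }v.
\end{equation}
We seek a solution consisting of at most $k$ candidates. Let $T$ be the set of nodes that are initially under illusion. Each must be an end of some edit, so we may assume $|T|\le2k$.

\subsection{Splitting a Solution}

The edits in a solution may form a dense graph, and dense patterns are hard to find. We therefore split each node into pieces that pay for themselves, and do not insist that the pieces are mapped back to a single node.

\begin{defn}
A \emph{template} is a simple graph $Q$ with at most $k$ edges, no isolated vertices, and at most one cycle in each component. Its vertices are called \emph{pieces}. Each end of each edge carries a label in $\{\pm\beta,\pm\rho\}$, and the \emph{weight} $w(a)$ of a piece $a$ is the sum of the labels at $a$. Each piece is declared \emph{terminal}, \emph{principal} or \emph{free}. Terminal pieces have degree one, and free pieces have non-negative weight.

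A \emph{realization} of $Q$ is a map $\iota$ from the pieces to $V$ with these properties.
\begin{enumerate}
\item[(R1)] For each edge $aa'$, the edit of the pair $\iota(a)\iota(a')$ is a candidate, and its two effects equal the corresponding labels.
\item[(R2)] Terminal pieces map into $T$ and all other pieces map into $V\setminus T$. Each principal piece $a$ satisfies $s(\iota(a))+w(a)\ge0$.
\item[(R3)] Distinct edges map to distinct pairs, and distinct principal pieces map to distinct nodes.
\item[(R4)] Each $v\in T$ satisfies $s(v)+\sum_{a:\iota(a)=v}w(a)\ge0$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:split}
Assume \eqref{eq:two}. There is a solution consisting of at most $k$ candidates if and only if some template has a realization.
\end{lem}
\begin{proof}
Given a realization, make the edits to which the edges are mapped. By (R1) and (R3), the surplus of each node changes by the total weight of the pieces mapped to it. Nodes in $T$ end with non-negative surplus by (R4). A node outside $T$ starts with non-negative surplus, and receives only free pieces and at most one principal piece. By (R2), it also ends with non-negative surplus.

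Conversely, view a solution as a graph, and label the ends of its edits by their effects. We split each node $v$ into pieces by partitioning the edits at $v$. If $v\in T$, each edit gets its own terminal piece. If $v\notin T$, first form as many disjoint pairs as possible of one entering and one leaving arc. Each pair is a free piece of weight $0$. If no leaving arc remains, each remaining edit gets its own free piece, of positive weight.

Otherwise $h_v\le2$, and what remains is $y$ links and $x\ge1$ leaving arcs, with
\[
s(v)+g_vy-h_vx\ge0.
\]
Form $\lfloor y/h_v\rfloor$ free pieces in turn. Each takes $h_v$ links and $g_v$ of the remaining arcs, or all of the remaining arcs if there are fewer. Its weight is at least $h_vg_v-g_vh_v=0$. The edits left over, if any, form one principal piece $a$. If $a$ contains no arc then $w(a)\ge0$. If it contains an arc then all free pieces of $v$ have weight $0$, so $w(a)=g_vy-h_vx$. In both cases $s(v)+w(a)\ge0$.

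Mapping each piece to the node it came from satisfies (R1)--(R4). It remains to count cycles in the split graph. Each piece contains at most two links, so the links form disjoint paths and cycles. Orient each of these consistently, and let the arcs keep their directions. A piece with an entering arc has no link and no other entering arc. Hence every piece has in-degree at most one. So no component has more edges than vertices, and each has at most one cycle.
\end{proof}

\subsection{Finding a Realization}

We use colour coding~\cite{AYZ} to enforce (R3).

\begin{thm}[\cite{AYZ,NSS}]\label{thm:hash}
Given an $N$-element set and $1\le t\le N$, one can construct in time $2^{O(t)}N^{O(1)}$ a family of colourings of the set with $t$ colours, such that every $t$-element subset receives distinct colours in some member of the family.
\end{thm}

\begin{lem}\label{lem:find}
One can decide in time $2^{O(k)}n^{O(1)}$ whether some template has a realization.
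\end{lem}
\begin{proof}
The graph of a template arises from an ordered rooted forest on at most $2k$ vertices by marking at most one vertex in each tree and joining it to the root. There are $2^{O(k)}$ choices of the forest, the marks, the labels and the types of the pieces. We try them all. The empty template has a realization exactly when $T=\emptyset$.

Fix a non-empty template, and let $t\le3k$ count its edges and principal pieces. Discard it if $t$ exceeds the total number of candidates and nodes. Otherwise apply Theorem~\ref{thm:hash} to the set of all candidates and nodes. For each colouring, we look for a realization in which the images of the edges and principal pieces have $t$ distinct colours. This requirement implies (R3), and any realization meets it for some colouring.

Call a map of part of the template \emph{valid} if it satisfies (R1) and (R2) and repeats no colour. Its \emph{signature} records the set of colours used and, for each $v\in T$ and each label, the number of terminal pieces with that label mapped to $v$. There are at most $8k$ such numbers, and their sum is at most $2k$. So there are at most $2^{3k}\binom{10k}{2k}=2^{O(k)}$ signatures. Two signatures with disjoint colour sets combine by taking the union of the sets and adding the numbers.

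Consider one tree of the forest, and try all $n$ images of its root. The extra edge at the marked piece now leads to a known node, so we check it and record its colour when we place the marked piece. Working up from the leaves, compute for each piece $a$ and node $v$ the signatures of all valid maps of the subtree at $a$ that send $a$ to $v$. To do so, add the children of $a$ one at a time, trying each image of the child and each pair of signatures, and accounting for the edge from $a$ to the child. Then combine the trees one at a time. This takes time $2^{O(k)}n^{O(1)}$. Finally, (R4) can be read from the signature of the whole map.
\end{proof}

\begin{thm}\label{thm:fpt}
The following problems can be solved deterministically in time $2^{O(k)}n^{O(1)}$: $p$-IA when $\rho\le2$; $p$-IR and $p$-I when $\beta\le2$; and $p$-I on blue-rich networks when $\min(\rho,\beta)\le2$.
\end{thm}
\begin{proof}
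By Lemmas~\ref{lem:split} and~\ref{lem:find}, it suffices to name permitted candidates that satisfy \eqref{eq:two} and contain an optimal solution, if there is one. By Observation~\ref{obs:useless}, we may start with all permitted links and arcs.

An arc that adds an edge leaves a blue node, where $h_v=\rho$. An arc that removes an edge leaves a red node, where $h_v=\beta$. This settles $p$-IA and $p$-IR, and also $p$-I when $\rho,\beta\le2$. For $p$-I with $\beta\le2<\rho$, discard the red--blue additions, by Lemma~\ref{lem:exchange}(a). For $p$-I on a blue-rich network with $\rho\le2<\beta$, discard the red--blue removals, by Lemma~\ref{lem:exchange}(b).
\end{proof}

\section{A $2$-Approximation Algorithm}\label{sec:approx}

Here we treat a more general problem. The input specifies which pairs may be edited, and gives each node its own rational threshold in $(0,1)$. The numbers $s(v)$, $g_v$ and $h_v$ are computed from the threshold of $v$. Observation~\ref{obs:useless} still holds, and we consider only permitted links and arcs.

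\subsection{A First Attempt}

Suppose that we choose the arcs first. For a set $X$ of arcs, let $z_v(X)$ be the number that leave $v$ minus the number that enter $v$. For integers $z$, define
\[
f_v(z)=\max\Bigl(0,\frac{h_vz-s(v)}{g_v}\Bigr),\qquad \varphi_v(z)=\lceil f_v(z)\rceil,
\]
and let $\Phi(X)=\sum_{v}\varphi_v(z_v(X))$. A set $Y$ of links completes $X$ to a solution exactly when it has at least $\varphi_v(z_v(X))$ links at each node $v$. Call $X$ \emph{extendable} if such a set exists. If there are $\ell(v)$ links at $v$ in all, then $X$ is extendable if and only if
\begin{equation}\label{eq:ext}
z_v(X)\le U_v:=\Bigl\lfloor\frac{s(v)+g_v\ell(v)}{h_v}\Bigr\rfloor\qquad\text{for all }v\in V.
\end{equation}

\begin{observation}\label{obs:links}
An extendable set $X$ can be completed in polynomial time to a solution of size at most $|X|+\Phi(X)$. Every solution with arc set $X$ has size at least $|X|+\frac12\Phi(X)$.
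\end{observation}
\begin{proof}
For the first claim, let each node $v$ pick any $\varphi_v(z_v(X))$ of its links. The second claim holds because a link has two ends.
\end{proof}

If every $\varphi_v$ were convex, a minimum cost flow would minimize $|X|+\Phi(X)$, and we would be done. But rounding up destroys convexity. For example, at $p=\frac13$ a blue node of surplus $0$ has $\varphi_v(z)=0,1,1,2,2$ for $z=0,1,2,3,4$.

\subsection{A Convex Substitute}

Instead of rounding the values of $f_v$, we round its slopes. Let $\delta_v(z)=f_v(z+1)-f_v(z)$, and define $\psi_v$ on the integers by
\[
\psi_v(0)=0,\qquad \psi_v(z+1)-\psi_v(z)=\tfrac12\bigl(\lfloor\delta_v(z)\rfloor+\lceil\delta_v(z)\rceil\bigr).
\]
Since $\delta_v$ is non-decreasing, $\psi_v$ is convex. Also $\varphi_v(z+1)-\varphi_v(z)$ equals $\lfloor\delta_v(z)\rfloor$ or $\lceil\delta_v(z)\rceil$. Therefore
\begin{equation}\label{eq:half}
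\bigl|\,(\varphi_v(z+1)-\varphi_v(z))-(\psi_v(z+1)-\psi_v(z))\,\bigr|\le\tfrac12.
\end{equation}
Put $\Psi(X)=\sum_v\psi_v(z_v(X))$. The other ingredient is to charge $\frac32$ for each arc.

\begin{lem}\label{lem:proxy}
Let $X$ minimize $\frac32|X|+\Psi(X)$ over all extendable sets. Then every extendable set $X^*$ satisfies
\[
|X|+\Phi(X)\le2|X^*|+\Phi(X^*).
\]
\end{lem}
\begin{proof}
Form a digraph from the arcs of $X^*\setminus X$ and the reversed arcs of $X\setminus X^*$. The out-degree minus the in-degree of $v$ is $z_v(X^*)-z_v(X)$. Decompose the digraph into arc-disjoint directed cycles and paths $P_1,\dots,P_m$, where each path starts at a node with $z_v(X^*)>z_v(X)$ and ends at a node with $z_v(X^*)<z_v(X)$. Regard $P_i$ as a set of original arcs, $a_i$ of them from $X^*\setminus X$ and $c_i$ from $X\setminus X^*$. Let $X_0=X$ and $X_i=X_{i-1}\triangle P_i$, so that $X_m=X^*$.

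Switching a cycle changes no $z_v$. Switching a path raises $z_v$ by one at its start and lowers it by one at its end. So after switching any collection of the $P_i$, each $z_v$ lies between $z_v(X)$ and $z_v(X^*)$. By \eqref{eq:ext}, the set $X\triangle P_i$ is extendable. Moreover, earlier switches can only have raised $z_v$ at the start of $P_i$ and lowered it at the end. Convexity and the choice of $X$ thus give
\[
\Psi(X_i)-\Psi(X_{i-1})\ \ge\ \Psi(X\triangle P_i)-\Psi(X)\ \ge\ -\tfrac32(a_i-c_i).
\]
Step $i$ changes at most two of the $z_v$, each by one. By \eqref{eq:half},
\[
\Phi(X_i)-\Phi(X_{i-1})+2a_i-c_i\ \ge\ \tfrac12(a_i+c_i)-1\ >\ -1.
\]
The left side is an integer, so it is non-negative. Summing over $i$ gives
\[
|X\setminus X^*|+\Phi(X)\le2|X^*\setminus X|+\Phi(X^*).
\]
Now add $|X\cap X^*|$ to the left side and $2|X\cap X^*|$ to the right side.
\end{proof}

\subsection{A Polynomial Time Algorithm}

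\begin{thm}\label{thm:approx}
For each of $p$-IA, $p$-IR and $p$-I, a polynomial time algorithm finds a solution of at most twice the optimal size, or correctly reports that there is no solution. This holds even if the input gives each node its own rational threshold in $(0,1)$ and specifies which pairs may be edited.
\end{thm}
\begin{proof}
We compute the set $X$ of Lemma~\ref{lem:proxy} as a minimum cost flow. Always $|z_v(X)|\le n$, so there is no solution if some $U_v<-n$. Otherwise give each arc capacity $1$ and cost $\frac32$, and give each node demand $n$. Add a source with $n+\min(n,U_v)$ parallel unit arcs to each node $v$, the $j$th of which costs $\psi_v(j-n)-\psi_v(j-n-1)$.

An integral flow that uses the set $X$ of original arcs sends $n+z_v(X)$ units from the source to $v$. So such a flow exists exactly when \eqref{eq:ext} holds. By convexity, its least cost is $\frac32|X|+\Psi(X)-\sum_v\psi_v(-n)$. Hence in polynomial time we find $X$, or learn that no set is extendable.

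Complete $X$ as in Observation~\ref{obs:links}. If $X^*$ is the arc set of an optimal solution, our solution has size at most
\[
|X|+\Phi(X)\le2\bigl(|X^*|+\tfrac12\Phi(X^*)\bigr),
\]
and this is at most twice the optimum.
\end{proof}

\section{Hardness}\label{sec:hardness}

\subsection{Hub Systems}

An intermediate problem lets us treat the variants together. Fix coprime positive integers $g$ and $h$, and let $d=\lceil h/g\rceil$. Note that $d\le h$.

\begin{defn}
A \emph{$(g,h)$-system} consists of a simple graph $(H,L)$ of \emph{hubs} and \emph{links}, and a set $C$ of \emph{clients}, each with a non-empty \emph{list} of hubs. A hub $v$ with $\ell(v)$ links has an integer \emph{quota} $q(v)$, given in unary. The quota is at least the number of lists containing $v$, and
\[
t(v):=h\,q(v)-g\,\ell(v)\ge0.
\]
A \emph{plan} assigns each client to a hub in its list and selects a set $Y\subseteq L$, so that
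\begin{equation}\label{eq:plan}
t(v)+g\,y(v)\ge h\,x(v)\qquad\text{for all }v\in H.
\end{equation}
Here $x(v)$ counts the clients assigned to $v$ and $y(v)$ counts the selected links at $v$. The \emph{cost} of the plan is $|C|+|Y|$.
\end{defn}

\begin{observation}\label{obs:extend}
Suppose that some clients are assigned and \eqref{eq:plan} holds. Then any other client can be assigned to any hub in its list, keeping \eqref{eq:plan}, by selecting at most $d$ more links.
\end{observation}
\begin{proof}
If the hub $v$ has $d$ unselected links, select them; this suffices as $gd\ge h$. Otherwise select all its links. The left side of \eqref{eq:plan} becomes $h\,q(v)$, and $q(v)\ge x(v)$.
\end{proof}

Two kinds of hub will recur. A \emph{leaf} has one link and quota $\lceil g/h\rceil$, and lies in no list. A \emph{standard hub} has $h$ links and quota $g$, and lies in exactly one list. It has $t(v)=0$, so it can take its client exactly when at least $d$ of its links are selected.

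\begin{lem}\label{lem:embed}
From a $(g,h)$-system one can construct in polynomial time a blue-rich network whose optimum equals the least cost of a plan, for each of the following problems:
\begin{enumerate}
\item[(i)] $p$-IR, if $(g,h)=(\rho,\beta)$;
\item[(ii)] $p$-IA, if $(g,h)=(\beta,\rho)$;
\item[(iii)] $p$-I, if $\{g,h\}=\{\rho,\beta\}$ and $g>h$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\theta=0$ in case (i) and $\theta=1$ in case (ii). In case (iii), we use the network of whichever of these cases matches $(g,h)$.

\emph{Equalizing the lists.} Let $D=|C|+|H|$. Enlarge every list to size $hD+1+\theta$ with new standard hubs, whose links all lead to new leaves. The least cost is unchanged. Indeed, a plan that assigns $j$ clients to new hubs selects at least $jd$ new links. We can drop the new links and reassign these clients by Observation~\ref{obs:extend}. From now on we use the enlarged system, keeping the same $D$.

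\emph{The skeleton.} Build a graph $S$ on the hubs, the clients and a set $Z$, where $|Z|$ exceeds $g|H|$, $gD$ and every quota. Its edges are as follows.
\begin{itemize}
\item Each link is an edge, and each client is joined to the hubs in its list.
\item Each of $C$ and $Z$ is a clique.
\item Each hub $v$ is joined to enough nodes of $Z$ to have exactly $q(v)$ non-hub neighbours.
\item Each client is joined to enough nodes of $Z$ to have exactly $gD-\theta$ non-hub neighbours. This is possible since $gD-\theta\ge|C|-1$.
\end{itemize}
If $\theta=0$, the network is $S$, with the hubs red and the other nodes blue. We add isolated blue nodes until it is blue-rich. If $\theta=1$, add isolated hubs and non-hubs to $S$ until there are $hM+1$ hubs and $gM$ non-hubs, for some integer $M$. The network is then the complement of $S$, with the hubs blue and the other nodes red. It is blue-rich because $\beta(|B|-1)=ghM=\rho|R|$.

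Edits of the network correspond to edits of $S$. In (i) and (ii), the permitted edits are the deletions from $S$. Suppose that $v$ has $i$ hub neighbours and $j$ non-hub neighbours in $S$, or in an edited copy of $S$. Then its surplus in the corresponding network is
\begin{equation}\label{eq:skeleton}
s(v)=\begin{cases}hj-gi&\text{if $v$ is a hub,}\\ hj-gi+\theta(g+h)&\text{otherwise.}\end{cases}
\end{equation}
For $\theta=0$ this is the definition. For $\theta=1$, a hub has surplus $g(hM-i)-h(gM-j)$ and a non-hub has surplus $g(hM+1-i)-h(gM-1-j)$, which agrees with \eqref{eq:skeleton}.

Initially, then, each hub $v$ of the system has surplus $t(v)$. Each client has surplus
\[
h(gD-\theta)-g(hD+1+\theta)+\theta(g+h)=-g.
\]
The nodes of $Z$ have surplus at least $h(|Z|-1)-g|H|\ge0$, and the isolated nodes of $S$ also have non-negative surplus.

\emph{Plans and solutions.} Given a plan, delete from $S$ the selected links and the edge from each client to its hub. By \eqref{eq:plan} and \eqref{eq:skeleton}, this is a solution. Its size is the cost of the plan.

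Conversely, take a solution in case (i) or (ii). Every client must lose an edge of $S$ to some hub. Assign it to one such hub, and select the deleted links. The final surplus of a hub $v$ is at most $t(v)+gy(v)-hx(v)$. So we have a plan, of cost at most the size of the solution.

In case (iii), apply Observation~\ref{obs:useless} and Lemma~\ref{lem:exchange}. Since $g>h$, some optimal solution inserts no edge of $S$ at a hub. Assign each client that loses an edge to a hub, and select links, as before. Then \eqref{eq:plan} holds. Every other client gains at least two non-hub neighbours, because $h<g$. As $C$ is a clique, no inserted edge serves two clients. By Observation~\ref{obs:extend}, each of these clients can be included in the plan at a cost of at most $1+d=2$. Again the cost is at most the size of the solution.
\end{proof}

\subsection{The Dichotomy}

For a family $\mathcal F$ of $3$-element subsets of an $N$-element set, let $u(\mathcal F)$ be the least number of elements left uncovered by a pairwise disjoint subfamily. Petrank's gap theorem for $3$-dimensional matching gives the following.

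\begin{thm}[\cite{Petrank}]\label{thm:petrank}
There is a constant $\gamma>0$ for which it is NP-hard to distinguish $u(\mathcal F)=0$ from $u(\mathcal F)\ge\gamma N$.
\end{thm}

It is also standard that, under ETH, $u(\mathcal F)=0$ cannot be tested in time $2^{o(N)}$. This follows from the sparsification lemma~\cite{IPZ} and the reduction from 3SAT to tripartite matching in~\cite{Pap}, which uses a constant number of elements per occurrence of a literal.

\begin{thm}\label{thm:apx}
Let $p\in(0,1)$ be rational, with $p\ne\frac12$. Even on blue-rich networks, each of $p$-IA, $p$-IR and $p$-I is NP-complete, and is NP-hard to approximate within some constant $c_p>1$. Under ETH, none of them can be solved in time $2^{o(k)}n^{O(1)}$.
\end{thm}
\begin{proof}
Membership in NP is clear. Choose $(g,h)$ for the given problem as in Lemma~\ref{lem:embed}. Since $p\ne\frac12$, we have $g\ne h$. Take a family $\mathcal F$ and write $u=u(\mathcal F)$. We may assume that every element lies in some triple. We build a $(g,h)$-system whose clients are the $N$ elements.

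\emph{Case 1: $g>h$.} For each triple, create two hubs joined by a link. Put one in the lists of two elements of the triple, and the other in the list of the third. Give both quota $\lceil g/h\rceil\ge2$. Then $0\le t(v)<h$ and $t(v)+g\ge2h$. So a hub can take no client if its link is not selected, and can take all of its clients if it is. The least cost is therefore $N+m$, where $m$ is the least number of triples that cover all the elements.

If $u=0$ then $m=N/3$. In general, assign each element to one triple containing it in a smallest cover. The triples that receive three elements are disjoint, so there are at most $(N-u)/3$ of them. Hence $N\le2m+(N-u)/3$. The least cost is thus at least $\frac43N+\frac16u$, with equality if $u=0$.

\emph{Case 2: $g<h$.} Now $2\le d\le h$. For each triple, create a triangle of three standard hubs, one in the list of each of its elements. The other $h-2$ links of each hub lead to new leaves.

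Any plan assigns the clients to $N$ distinct hubs, which we call used. If $e$ links have both ends used, then $|Y|\ge dN-e$. The triangles with three used hubs correspond to disjoint triples. So at least $u$ used hubs lie in other triangles, and each of these has at most one used neighbour. The other used hubs have two. Hence $2e\le2N-u$, and the cost is at least $N+dN-e\ge dN+\frac12u$. If $u=0$, use the triangles of an exact cover. Select their $N$ links, and $d-2$ leaf links at each used hub. This plan costs exactly $dN$.

In both cases there is a constant $\alpha$ such that the least cost is $\alpha N$ if $u=0$, and is always at least $\alpha N+\frac16u$. Apply Lemma~\ref{lem:embed} and set $k=\lfloor\alpha N\rfloor$. Theorem~\ref{thm:petrank} gives both NP-hardness claims. The ETH bound follows because $k=O(N)$ and $n=N^{O(1)}$.
\end{proof}

Together with the algorithms of~\cite{DDNRV} for $p=\frac12$, this completes the classification.

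\begin{cor}
For rational $p\in[0,1]$, each of $p$-IA, $p$-IR and $p$-I is polynomial time solvable if $p\in\{0,\frac12,1\}$, and is NP-complete otherwise.
\end{cor}

\subsection{Parameterized Hardness}

Lemma~\ref{lem:split} cut a solution into pieces with at most two links. When $h\ge3$, we can force the links to form an $h$-regular graph that cannot be cut up in this way.

\begin{thm}\label{thm:w1}
With parameter $k$, the problem $p$-IA is W[1]-hard if $\rho\ge3$, and $p$-IR is W[1]-hard if $\beta\ge3$, both even on blue-rich networks. The problem $p$-I is W[1]-hard if $\beta\ge3$, and is W[1]-hard on blue-rich networks if $\min(\rho,\beta)\ge3$.
\end{thm}
\begin{proof}
Fix coprime $g$ and $h$ with $h\ge3$. We reduce from the W[1]-hard problem of deciding whether a graph $\Gamma$ has a clique of size $\kappa$~\cite{DF}. By adding universal vertices, we may assume that $\kappa$ is odd and $\kappa>h$.

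\emph{A regular pattern.} Define a graph $P$ on the $m=\kappa(\kappa-1)$ ordered pairs $(i,j)$ of distinct indices in $\{1,\dots,\kappa\}$. For each $i$, place a connected $(h-1)$-regular graph on the pairs with first index $i$. A circulant graph will do, since $\kappa-1$ is even and $2\le h-1<\kappa-1$. Also join each $(i,j)$ to $(j,i)$. Then $P$ is $h$-regular.

Define a graph $\Lambda$ with one \emph{class} of vertices for each vertex of $P$. Each class is a copy of $V(\Gamma)$. For an edge of $P$ between $(i,j)$ and $(i,j')$, join the copies of equal vertices in the two classes. For the edge between $(i,j)$ and $(j,i)$, join the copies of adjacent vertices. Call an $h$-regular subgraph of $\Lambda$ with exactly one vertex in each class a \emph{transversal}.

A $\kappa$-clique $v_1,\dots,v_\kappa$ gives a transversal: take $v_i$ in each class $(i,j)$. Conversely, a transversal must contain an edge for every edge of $P$. By connectivity, it takes the same vertex $v_i$ in all classes $(i,j)$, and these vertices form a $\kappa$-clique.

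\emph{A network with no spare surplus.} Let $M$ be a large multiple of $2g$. Add isolated vertices to $\Lambda$ until each class has size $hM+1$. This creates no new transversal. For $v$ in $\Lambda$, let $w(v)=\lfloor\deg_\Lambda(v)/h\rfloor+1$. Put
\[
W=\sum_{v\in V(\Lambda)}w(v),\qquad J=hW-2|E(\Lambda)|,\qquad N=\frac{hM(gM+1)}{g}+m-W.
\]
Since $w(v)\le|V(\Gamma)|+1$, the numbers $W$ and $J$ grow at most linearly in $M$, whereas $N$ grows quadratically. So a polynomially large $M$ ensures that $N\ge\max(J,h+1)$, and that $gM+1-gm\ge g\,w(v)$ for all $v$.

The red nodes are the vertices of $\Lambda$ and $N$ \emph{fillers}. For a filler $v$, set $w(v)=1$. Keep the edges of $\Lambda$, and join each $v$ in $\Lambda$ to $h\,w(v)-\deg_\Lambda(v)$ fillers, using $J$ distinct fillers in all. Then add edges between fillers so that each filler has degree $h$. This calls for a graph on $N>h$ vertices with prescribed degrees in $\{h-1,h\}$. Such a graph exists, and is easily constructed, whenever the degree sum is even. Here the sum is $hN-J\equiv h(N+W)\pmod2$, and $N+W$ is even because $M/g$ and $m$ are even. Now each red node $v$ has exactly $h\,w(v)$ red neighbours.

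The blue nodes form a clique of size $gM+1$. For each class, $g$ blue nodes are its \emph{clients}, and are joined to all vertices of that class. Let $Z$ be the set of the other $gM+1-gm$ blue nodes. Go through the red nodes, joining each to the next nodes of $Z$ in cyclic order, until each red node $v$ has exactly $g\,w(v)$ blue neighbours. No edge is repeated, as $g\,w(v)\le|Z|$. The number of edges created is
\[
g(W+N)-gm(hM+1)=hM|Z|,
\]
so each node of $Z$ gets exactly $hM$ red neighbours.

Measure surplus in this network by $h\,b(v)-g\,r(v)$, which corresponds to the threshold $g/(g+h)$. Clients have surplus $-g$ and all other nodes have surplus $0$. The network also defines a $(g,h)$-system. Its hubs are the red nodes, its links are the red--red edges, the list of a client is its class, and $q(v)=g\,w(v)$. Thus $t(v)=0$ for all hubs.

\emph{Correctness.} Let $k=gm+hm/2$. We claim that these statements are equivalent:
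\begin{enumerate}
\item[(a)] $\Lambda$ has a transversal;
\item[(b)] the system has a plan of cost at most $k$;
\item[(c)] the network has a solution with at most $k$ additions and removals.
\end{enumerate}
Given a transversal, assign the clients of each class to its vertex in that class, and select its $hm/2$ edges. This shows that (a) implies (b). Given a plan, remove the selected links and the edge from each client to its hub. This shows that (b) implies (c).

Assume (c). After the edits, a blue node has at most $gM$ blue neighbours, and so at most $hM$ red neighbours. Hence each client loses a red neighbour, and the number $e(R,B)$ of red--blue edges falls by at least $gm$. The total surplus of the red nodes is $h\,e(R,B)-2g\,e(R)$, where $e(R)$ counts the red--red edges. It starts at $0$ and ends non-negative. So $e(R)$ falls by at least $hm/2$.

This exhausts the budget. The solution therefore removes one red--blue edge at each client and $hm/2$ red--red edges, and does nothing else. The final total surplus of the red nodes is $0$, so each red node ends with surplus exactly $0$. If a red node $v$ loses $x(v)$ blue and $y(v)$ red neighbours, then $h\,x(v)=g\,y(v)$. By coprimality, $g$ divides $x(v)$. But $x$ sums to $g$ over each class and vanishes on the fillers. So exactly one vertex in each class has $y(v)=h$, and all other red nodes have $y(v)=0$. The removed red--red edges form a transversal, which proves (a).

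The budget $k$ depends only on $\kappa$, $g$ and $h$. Taking $(g,h)=(\rho,\beta)$, the equivalence of (a) and (c) shows that $p$-I is W[1]-hard for $\beta\ge3$. The equivalence of (a) and (b), with the three cases of Lemma~\ref{lem:embed}, gives the claims for blue-rich networks.
\end{proof}

\subsection{The Factor Two}

A \emph{unique game} consists of a loopless multigraph of \emph{variables} and \emph{constraints}, a finite set of labels, and a permutation $\pi_e$ of the labels for each oriented constraint $e=uv$. A labelling of the variables satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The \emph{value} $\val(\mathcal U)$ of a game $\mathcal U$ is the largest fraction of constraints that one labelling satisfies.

Khot's \emph{Unique Games Conjecture}~\cite{Khot}, in its usual unweighted form, states that for each $\eta\in(0,\frac12)$ there is a label set for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has been announced in a recent preprint~\cite{UG}. We keep the conjecture as an explicit hypothesis.

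We need games on simple graphs of constant degree. Degree reduction by expanders is a standard technique, and the second step below is the zig-zag product~\cite{RVW}. We include a proof in order to have the exact form required. It uses the following result.

\begin{thm}[{\cite[Theorem 1.3]{Alon}}]\label{thm:alon}
For each even $c\ge4$ there is an $N_0$ such that, for all $N\ge N_0$, one can construct in polynomial time a simple $c$-regular graph on $N$ vertices whose non-trivial eigenvalues have absolute value at most $3\sqrt c$.
\end{thm}

\begin{lem}\label{lem:regular}
For each $\eta>0$ there is a $D$ such that any unique game $\mathcal U$ can be transformed in polynomial time into a game $\mathcal U'$ on a simple $D$-regular graph, with the same labels, for which $\val(\mathcal U)\le\val(\mathcal U')\le\val(\mathcal U)+\eta$.
\end{lem}
\begin{proof}
Choose an even $c\ge4$ with $\lambda:=3/\sqrt c\le\eta/3$, and let $D=c^2$. All norms below are Euclidean. Call a doubly stochastic $N\times N$ matrix $A$ \emph{mixing} if $\|Ax\|\le\lambda\|x\|$ whenever the entries of $x$ sum to zero. Give labels to the columns of a mixing matrix. Let $\mu$ be the distribution of the label of a uniform column, and $\mu_i$ that of a column drawn according to row $i$. Then
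\begin{equation}\label{eq:mix}
\frac1N\sum_i\|\mu_i-\mu\|\le\lambda.
\end{equation}
To see this, apply $A$ to the indicator vector of a label $a$ minus its mean. This gives $\sum_i(\mu_i(a)-\mu(a))^2\le\lambda^2N\mu(a)$. Now sum over $a$ and use the Cauchy--Schwarz inequality.

Discard isolated variables. We transform the game in two steps. Each replaces variables by copies, and replaces every constraint by the same number of copies, so the value cannot fall. Given a labelling of the copies, let $\mu_v$ be the distribution of the label of a uniform copy of $v$. For distributions $\mu$ and $\nu$, write $\langle\mu,\nu\rangle_e=\sum_a\mu(a)\nu(\pi_e(a))$. Labelling each $v$ independently from $\mu_v$ shows that the average of $\langle\mu_u,\mu_v\rangle_e$ over the constraints $e=uv$ is at most the old value.

\emph{Step 1.} Number the constraints $1,\dots,m$, and take a polynomially large prime $q>\max(m,N_0,\lambda^{-2})$. Give each variable one copy for each point of $\mathbb F_q^2$. If constraint $i$ is $e=uv$, impose it between copy $(x,y)$ of $u$ and copy $(x',y')$ of $v$ whenever $xx'+y+y'=i$. A pair of copies determines $i$, so the new graph is simple. Its minimum degree is at least $q$.

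The copies of one constraint form a $q$-regular bipartite graph. Let $A$ be its biadjacency matrix divided by $q$. Two distinct rows share one column if their first coordinates differ, and none otherwise. Hence $AA^{\mathsf T}=I/q+(J-K)/q^2$, where $J$ is the all-ones matrix and $K$ is block diagonal with all-ones blocks. As $K$ is positive semidefinite, the non-trivial singular values of $A$ are at most $q^{-1/2}$. So $A$ is mixing. By \eqref{eq:mix}, the fraction of satisfied copies of $e$ is at most $\langle\mu_u,\mu_v\rangle_e+\lambda$. The value rises by at most $\lambda$.

\emph{Step 2.} In the resulting game, give each variable $v$ one copy $(v,e)$ for each constraint $e$ at $v$. Place an auxiliary graph from Theorem~\ref{thm:alon} on the copies of $v$. Its adjacency matrix divided by $c$ is mixing. Impose each constraint $e=uv$ between every auxiliary neighbour of $(u,e)$ and every auxiliary neighbour of $(v,e)$. As the old graph is simple, the new one is simple and $c^2$-regular.

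Let $\mu_{v,e}$ be the distribution of labels on the auxiliary neighbours of $(v,e)$. The fraction of satisfied copies of $e$ is
\[
\langle\mu_{u,e},\mu_{v,e}\rangle_e\le\langle\mu_u,\mu_v\rangle_e+\|\mu_{u,e}-\mu_u\|+\|\mu_{v,e}-\mu_v\|.
\]
Average over $e$ and apply \eqref{eq:mix} at each variable. The value rises by at most $2\lambda$.
\end{proof}

\begin{thm}\label{thm:ug}
Assume the Unique Games Conjecture. For each $\varepsilon\in(0,1)$ there is a $p_0>0$ such that, for every rational $0<p\le p_0$, both $p$-IR and $(1-p)$-IA are NP-hard to approximate within $2-\varepsilon$, even on blue-rich networks.
\end{thm}
\begin{proof}
For both problems, Lemma~\ref{lem:embed} calls for a $(g,h)$-system with $h/g=(1-p)/p$. So $d\to\infty$ as $p\to0$. Choose $\eta\in(0,\frac13)$ with $2(1-\eta)/(1+\eta)>2-\varepsilon$. Let $D$ be as in Lemma~\ref{lem:regular}, and suppose $d\ge D$.

Apply that lemma to a given game. Then replace each variable by $\lfloor d/D\rfloor$ copies, and impose each constraint between all copies of its two ends. This preserves the value: copying a labelling gives one inequality, and choosing a random copy of each variable gives the other. We obtain a game $\mathcal U$ on a simple $\Delta$-regular graph, where $d-D<\Delta\le d$. It is NP-hard to distinguish $\val(\mathcal U)\ge1-\eta$ from $\val(\mathcal U)\le2\eta$.

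The clients are the $N$ variables of $\mathcal U$. The list of $v$ has one standard hub $(v,a)$ for each label $a$. For each constraint $e=uv$ and label $a$, link $(u,a)$ to $(v,\pi_e(a))$. This gives each hub $\Delta\le h$ links, and its other $h-\Delta$ links lead to new leaves.

An assignment of the clients is a labelling. If it satisfies $m$ constraints, then exactly $m$ links join two used hubs. Each used hub needs $d$ selected links, so $|Y|\ge dN-m$. Equality can be attained: select these $m$ links, at most $\Delta\le d$ of which meet any hub, and then select further links until each used hub has exactly $d$. The least cost is therefore
\[
N\bigl(1+d-\tfrac12\Delta\val(\mathcal U)\bigr).
\]
If $\val(\mathcal U)\ge1-\eta$, this is at most $N(1+\frac12D+\frac12(1+\eta)d)$. If $\val(\mathcal U)\le2\eta$, it is at least $N(1-\eta)d$. The ratio of the second bound to the first tends to $2(1-\eta)/(1+\eta)$ as $d\to\infty$. Since $D$ does not depend on $p$, the ratio exceeds $2-\varepsilon$ for all sufficiently small $p$.
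\end{proof}

\section{Conclusion}\label{sec:conc}

We have answered the question of Dippel et al.~\cite{DDNRV}. Unless P${}={}$NP, one half is the only rational threshold strictly between $0$ and $1$ at which illusion can be eliminated optimally in polynomial time. The thresholds $\frac13$ and $\frac23$ occupy a middle ground, where all three problems are NP-complete but are solvable in time $2^{O(k)}n^{O(1)}$. At every rational threshold, a solution of at most twice the optimal size can be found in polynomial time whenever a solution exists.

Two questions about approximation remain. Our conditional lower bound approaches $2$ only at extreme thresholds, so the best ratio for a fixed $p$, such as $\frac13$, is unknown. That bound also does not cover $p$-I. Does the freedom both to add and to remove edges allow a constant ratio below $2$ for all $p$?

\end{document}
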